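# Singularly perturbed bilinear control systems: an energy threshold for model reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exit-time stochastic control of slow-fast bilinear systems with an unconstrained scalar control, a positive definite quadratic running cost and no terminal cost. We ask how large the weight $\lambda$ of the state cost can be, for a given time scale ratio $\epsilon$, before homogenisation predicts the wrong value. Assuming that the fast dynamics is ergodic and that noise and control are nondegenerate in the reduced model, we prove a dichotomy, locally uniformly in the initial data. If inputs cannot amplify the observable fast variables exponentially in their energy, the reduced value is accurate for $\lambda$ up to a negative power of $\epsilon$. Otherwise the true value is, up to a bounded error, the minimum of the reduced value and a threshold $K_\epsilon$, uniformly in $\lambda\le\epsilon^{-\alpha}$ for any $\alpha<1$. The reduction then breaks down at $\lambda\asymp\log^2(1/\epsilon)$. For an irreducible fast subsystem,
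$$K_\epsilon=\tfrac\kappa2\big(\log\tfrac1\epsilon-\log\log\tfrac1\epsilon\big)+O(1),$$
where $1/\kappa$ is a growth exponent of joint spectral radius type that the reduced model does not determine.

## 1. Introduction

Bilinear systems with slow and fast variables arise when large control systems, such as discretised Fokker–Planck or Liouville–von Neumann equations, are written in balanced coordinates [2, 9]. One would like to remove the fast variables before optimising. Kebiri, Neureither and Hartmann [11] study this procedure for an exit-time problem with quadratic cost. Their model has a particular feature: an unbounded control multiplies the unbounded fast state, with a scaling under which a control pulse of finite energy changes that state by a finite factor.

Much is known about two-scale stochastic control with a *fixed* cost. Convergence of the value function has been proved by logarithmic transformations [18], backward stochastic differential equations [8] and viscosity methods that allow unbounded data [1]. Rates are available for Ornstein–Uhlenbeck fast variables [6] and for linear systems with multiplicative noise [7]. It is also classical that rapidly oscillating controls can outperform a naive reduction [5], an effect that the homogenised Hamiltonian accounts for.

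A separate line of work concerns a prescribed input. Stable bilinear systems are integral input-to-state stable [15], and Redmann [13, 14] has proved reduction error bounds that grow exponentially with the input energy. He suggests in [13] that this factor may indicate poor performance at large energies. These are upper bounds, and they do not say whether an optimal controller would exploit the error.

In this paper we ask: *up to what optimal cost does the homogenised model remain correct?* For the model of [11], under the nondegeneracy assumptions of Section 3.1, there are two cases. Either the model is correct up to a power of $1/\epsilon$, or it fails at a cost of order $\log(1/\epsilon)$, which we determine up to an additive constant. The second case occurs, for example, whenever the control matrix of the observable fast subsystem has an eigenvalue off the imaginary axis. To our knowledge, neither the threshold nor an approximation of the value that is uniform across it has been obtained before.

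### 1.1 Set-up and problem statement

Let $D\subset\mathbb R^{n_s}$ be a bounded open set with smooth boundary. Let $\tau$ be the smaller of a fixed time $T$ and the first exit time of the slow process $X$ from $D$. For $\lambda\ge0$ we minimise
$$J^\epsilon_\lambda(u;t,x,y)=\mathbb E\int_t^\tau\Big(\lambda q(X_s)+\tfrac12u_s^2\Big)ds,\qquad q(x)=\tfrac12x^\top Q_0x, \tag{1.1}$$
over all real progressively measurable controls with $\mathbb E\int_t^Tu_s^2\,ds<\infty$. Here $x$ and $y$ are the slow and fast states at time $t$. We write $V^\epsilon_\lambda(t,x,y)$ for the infimum and $V_\lambda(t,x)$ for the value of the homogenised problem.

For $\lambda=1$ this is the problem of [11], where the terminal cost is also set to zero in the main theorem. Our aim is to compare $V^\epsilon_\lambda$ with $V_\lambda$ uniformly in $\lambda$.

### 1.2 Outline

Section 2 introduces the dynamics and the constant $\kappa$. Section 3 describes the reduced problem and states the main theorem. Examples follow in Section 4 and conclusions in Section 5. The Appendix contains the proof.

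## 2. Singularly perturbed bilinear control systems

Let $W$ be a standard Brownian motion. As in [11], the state $(X,Y)\in\mathbb R^{n_s}\times\mathbb R^{n_f}$ solves
$$\begin{aligned}
dX&=(A_{11}X+\epsilon^{-1/2}A_{12}Y)\,ds+(N_{11}X+N_{12}Y+B_1)u\,ds+C_1\,dW,\\
dY&=(\epsilon^{-1/2}A_{21}X+\epsilon^{-1}A_{22}Y)\,ds+\epsilon^{-1/2}(N_{21}X+N_{22}Y+B_2)u\,ds+\epsilon^{-1/2}C_2\,dW,
\end{aligned}\tag{2.1}$$
with constant coefficients and $A_{22}$ Hurwitz. Throughout, $L=\log(1/\epsilon)$.

### 2.1 From control energy to amplification

In the fast time $s'=(s-t)/\epsilon$, the rescaled control $v=\sqrt\epsilon\,u$ has the same energy as $u$, that is, $\int v^2ds'=\int u^2ds$. The homogeneous part of the fast equation becomes
$$\dot y=(A_{22}+vN_{22})y. \tag{2.2}$$
By an *input* we mean a function $v\in L^2(0,S)$ of arbitrary duration $S\ge0$. We write $\mathsf E(v)=\frac12\int_0^Sv^2$ for its energy, $\Phi_v(s,r)$ for the transition matrix of (2.2), and $\Phi_v=\Phi_v(S,0)$. A quadratic Lyapunov function for $A_{22}$ and Young's inequality give
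$$\|\Phi_v(s,r)\|\le C\exp\Big(-c(s-r)+C\int_r^sv^2\Big),\qquad r\le s. \tag{2.3}$$
Hence the *gain*
$$m(E)=\sup\{\|\Phi_v\|:\mathsf E(v)\le E\}$$
is finite. It is nondecreasing and at least $1$. Cutting an input in two shows that $m(E+E')\le m(E)m(E')$, so by Fekete's lemma we can define $\kappa\in(0,\infty]$ by
$$\frac1\kappa=\lim_{E\to\infty}\frac{\log m(E)}E=\inf_{E>0}\frac{\log m(E)}E. \tag{2.4}$$
Thus $\kappa$ is the asymptotic energy needed per unit of logarithmic amplification. The number $e^{1/\kappa}$ is an analogue of the weighted joint spectral radius of [3], with energy as the weight. When $\kappa<\infty$, we set
$$K_\epsilon=\inf\{E\ge0:m(E)\ge(\epsilon L)^{-1/2}\}. \tag{2.5}$$
We call $(A_{22},N_{22})$ *irreducible* if the two matrices have no common invariant subspace other than $\{0\}$ and $\mathbb R^{n_f}$.

## 3. Model reduction

Put $G=A_{12}A_{22}^{-1}$. The corrected slow variable $\hat X=X-\sqrt\epsilon\,GY$ satisfies the exact equation
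$$d\hat X=\big(\bar AX+b(X,Y)u\big)ds+\bar C\,dW,\qquad b(x,y)=\bar b(x)+\tilde Ny, \tag{3.1}$$
where
$$\begin{aligned}
\bar A&=A_{11}-GA_{21},&\qquad \bar b(x)&=(N_{11}-GN_{21})x+B_1-GB_2,\\
\bar C&=C_1-GC_2,& \tilde N&=N_{12}-GN_{22}.
\end{aligned}$$
The free fast process has generator $\mathcal L_0=\frac12C_2C_2^\top:\nabla_y^2+A_{22}y\cdot\nabla_y$. Its invariant law is $\pi=\mathcal N(0,\Sigma)$, with $A_{22}\Sigma+\Sigma A_{22}^\top=-C_2C_2^\top$. Define
$$a=\bar C\bar C^\top,\qquad\Gamma(x)=\int b\,b^\top d\pi=\bar b(x)\bar b(x)^\top+\tilde N\Sigma\tilde N^\top,\qquad\bar{\mathcal L}=\tfrac12a:\nabla^2+\bar Ax\cdot\nabla .$$
The reduced dynamic programming equation is
$$\partial_tV+\bar{\mathcal L}V-\tfrac12\nabla V\cdot\Gamma\nabla V+\lambda q=0, \tag{3.2}$$
with $V=0$ on the terminal set $\partial^+=([0,T]\times\partial D)\cup(\{T\}\times D)$.

**Interpretation as an optimal control problem.** Equation (3.2) belongs to the cost (1.1), with a vector control $(u^0,u^1)\in\mathbb R\times\mathbb R^{n_f}$ and the dynamics
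$$d\bar X=\big(\bar A\bar X+\bar b(\bar X)u^0+\tilde N\Sigma^{1/2}u^1\big)ds+\bar C\,dW .$$
We define $V_\lambda$ as the value function of this problem.

**Remark.** The averaged driver displayed in [11, Sec. 3] omits the contribution of $G$ to the control coefficient, although the numerical example there includes it. We work with (3.2) and do not use the convergence theorem of [11].

### 3.1 Uniform approximation of the control value

We say that **Condition U** holds if:

1. $A_{22}$ is Hurwitz and $(A_{22},C_2)$ is controllable.
2. $Q_0$ is positive definite.
3. $a$ is positive definite, and so is $\Gamma(x)$ for every $x\in\bar D$.
4. No nonzero subspace of $\ker A_{12}\cap\ker N_{12}$ is invariant under both $A_{22}$ and $N_{22}$.

Under Assumption 1, $\Gamma$ is positive definite whenever $\tilde N$ has rank $n_s$. This holds for generic $N_{12}$ if $n_f\ge n_s$.

Assumption 4 says that all fast variables are observable from the slow equation, and it is only a normalisation. If $\mathcal O$ is the largest subspace of the kind described, then $(X,Y\bmod\mathcal O)$ solves a system of the form (2.1) with the same $V^\epsilon_\lambda$ and $V_\lambda$. This system inherits Assumptions 1–3 and satisfies Assumption 4, and $m$ and $\kappa$ are to be computed for it. If the quotient is trivial, then $V^\epsilon_\lambda=V_\lambda$.

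**Theorem 3.1.** *Let Condition U hold, let $\mathcal K\subset[0,T)\times D\times\mathbb R^{n_f}$ be compact, and let $0<\alpha<1$. There are constants $\gamma,\theta,C>0$ such that the following statements hold on $\mathcal K$ for all small $\epsilon$.*

*(a) If $\kappa=\infty$, then $|V^\epsilon_\lambda-V_\lambda|\le C\epsilon^\gamma$ for all $0\le\lambda\le\epsilon^{-\gamma}$.*

*(b) If $\kappa<\infty$, then*
$$\big|V^\epsilon_\lambda-\min\{V_\lambda,K_\epsilon\}\big|\le C\qquad\text{for all }0\le\lambda\le\epsilon^{-\alpha}. \tag{3.3}$$
*Wherever $V_\lambda\le K_\epsilon$, one has more precisely*
$$|V^\epsilon_\lambda-V_\lambda|\le C\big(\epsilon^\gamma+e^{-\theta(K_\epsilon-V_\lambda)}\big). \tag{3.4}$$

*(c) If $\kappa<\infty$, then $K_\epsilon=\frac\kappa2L+O(\log L)$. If in addition $(A_{22},N_{22})$ is irreducible, then*
$$K_\epsilon=\tfrac\kappa2(L-\log L)+O(1).$$

The proof is given in Appendix A. There we also show that $c\sqrt\lambda-C\le V_\lambda\le C(1+\sqrt\lambda)$ on $\mathcal K$, which turns the theorem into a statement about weights.

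**Corollary 3.2.** *In the setting of Theorem 3.1, let $\kappa<\infty$. There are $c_1,c_2>0$ such that, on $\mathcal K$ and as $\epsilon\to0$,*

- *$V^\epsilon_\lambda-V_\lambda\to0$ uniformly for $\lambda\le c_1L^2$;*
- *$V^\epsilon_\lambda\le\frac12V_\lambda$ for $c_2L^2\le\lambda\le\epsilon^{-\alpha}$.*

### 3.2 Formal derivation of the threshold

The following heuristic explains (2.5). In fast time, the slow variable moves with velocity about $\sqrt\epsilon\,(A_{12}+vN_{12})Y$. A fast state of size $\epsilon^{-1/2}$ can therefore carry $X$ out of $D$ almost instantly, after which no cost is incurred.

The controller need not start amplifying from $|Y|\approx1$. By waiting for a negligible slow time, it obtains a Gaussian fluctuation of size $\sqrt L$ for free. The remaining amplification is $(\epsilon L)^{-1/2}$, and its price is $K_\epsilon$.

The harder half of Theorem 3.1 is the lower bound. It says that no feedback, and no combination of partial amplifications with slow steering, improves on the better of the two pure strategies by more than a constant.

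## 4. Examples

### 4.1 Computing $\kappa$

If $N_{22}$ has an eigenvalue off the imaginary axis, then $A_{22}+vN_{22}$ has an eigenvalue with positive real part for a suitable constant $v$. Hence $\kappa<\infty$. If $N_{22}=0$, or if $N_{22}$ is skew-symmetric and $A_{22}+A_{22}^\top\le0$, then $m$ is bounded and $\kappa=\infty$.

If $A_{22}$ and $N_{22}\ne0$ are both symmetric, then
$$\kappa=\min_{|y|=1}\frac{2\,|y\cdot A_{22}y|}{(y\cdot N_{22}y)^2}.$$
To see this, call the right side $\kappa_0$. For unit vectors $y$ we have $y\cdot(A_{22}+vN_{22})y\le v^2/(2\kappa_0)$, so $m(E)\le e^{E/\kappa_0}$. Equality holds at a minimiser $y$ with $v=\kappa_0\,y\cdot N_{22}y$. For this constant input, the symmetric matrix $A_{22}+vN_{22}$ has largest eigenvalue $v^2/(2\kappa_0)$, so the bound is attained.

Irreducibility cannot be dropped from the last formula of the theorem. Let $N_{22}=I$ and $A_{22}=-I+\mathsf J$, where $\mathsf J$ is a nilpotent Jordan block of size $n_f$. Then
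$$m(E)=\sup_{S\ge0}e^{\sqrt{2ES}-S}\|e^{S\mathsf J}\|\asymp(1+E)^{n_f-1}e^{E/2},$$
and $K_\epsilon=L-(2n_f-1)\log L+O(1)$.

### 4.2 A scalar example

Take $D=(-1,1)$, $Q_0=1$ and
$$dX=Yu\,ds+dW^1,\qquad dY=-\epsilon^{-1}Y\,ds+\nu\epsilon^{-1/2}Yu\,ds+\sqrt{2/\epsilon}\,dW^2 .$$
Here $a=\Gamma=1$ and $\bar A=0$, so the reduced problem does not depend on $\nu$. For $\nu=0$ we are in case (a). For $\nu\ne0$ we have $\kappa=2/\nu^2$, and in the range of (3.3)
$$V^\epsilon_\lambda=\min\Big\{V_\lambda,\ \frac1{\nu^2}\log\frac1{\epsilon\log(1/\epsilon)}\Big\}+O(1).$$
Thus the reduced model does not determine its own range of validity.

### 4.3 Discussion

When $\kappa<\infty$, a large reduced value $V$ is reliable only if $\log(1/\epsilon)$ exceeds roughly $2V/\kappa$. The required scale separation is exponential in the cost.

Testing the reduced control on the full system would not reveal the failure. By Lemma A.4(i), for $\lambda\le\epsilon^{-\gamma}$ a control built from the reduced problem has true cost $V_\lambda+O(\epsilon^\gamma)$, as predicted. No control bounded by $\epsilon^{-1/8}$ does appreciably better. Yet at $\lambda=\epsilon^{-\gamma}$ this cost exceeds the optimum by a factor of order $\epsilon^{-\gamma/2}/L$.

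## 5. Conclusions and outlook

Under Condition U, the range of validity of the homogenised problem is governed by the gain of the deterministic system (2.2). If the gain is subexponential, the range is at least polynomial in $1/\epsilon$. If it is exponential, the value saturates at $K_\epsilon$ for weights up to $\epsilon^{-\alpha}$.

We have not optimised $\gamma$. We have also not treated degenerate $\Gamma$, weights of order $1/\epsilon$, or terminal costs that grow with $\lambda$. In the last case jumps inside $D$ should become useful, and we expect an impulse control problem to replace the minimum in (3.3).

## Appendix A. Proofs and technical lemmas

The lower bound uses a perturbed test function in the sense of Evans [4]. We evaluate the corrector along an *uncontrolled* copy of the fast process, and estimate the difference between the two fast processes pathwise in terms of the control energy.

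Constants $c,C>0$ may depend on the coefficients and on $D,T,\mathcal K,\alpha$. They do not depend on $\epsilon$, $\lambda$, the control, or the parameters $E,H,\rho$ below, and $\epsilon$ is always small. The process $\xi$ with generator $\mathcal L_0$, started in a bounded set, satisfies
$$P\Big(\sup_{s\le S}|\xi_s|\ge R\Big)\le C(1+S)e^{-cR^2}, \tag{A.1}$$
by Gaussian concentration on unit time intervals.

### A.1 Amplification lemmas

Part (i) of the first lemma adapts standard facts about the joint spectral radius, which go back to Barabanov and others; see [3, 10, 17]. We include a proof by the classical trace argument, since our set of inputs is not compact.

**Lemma A.1.**

*(i) We have $e^{E/\kappa}\le m(E)\le C(1+E)^{n_f-1}e^{E/\kappa}$. In the irreducible case, $m(E)\le Ce^{E/\kappa}$.*

*(ii) If $\kappa<\infty$, then $m(E+E')\ge ce^{cE'}m(E)$ for all $E,E'\ge0$.*

*Proof.* Using constant inputs, one sees that a subspace is invariant under all $\Phi_v$ if and only if it is invariant under $A_{22}$ and $N_{22}$.

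(i) The lower bound is (2.4). Since $\|\Phi_v^k\|\le m(k\mathsf E(v))$, the matrices $e^{-\mathsf E(v)/\kappa}\Phi_v$ have spectral radius at most $1$. They form a semigroup $\mathcal S$ that contains $I$ and has bounded traces.

Suppose that $\mathcal S$ is irreducible and unbounded. Choose $P_k\in\mathcal S$ with $\|P_k\|\to\infty$ and $P_k/\|P_k\|\to P\ne0$. Then $\operatorname{tr}(PQ)=0$ for every $Q$ in the algebra $\mathcal A=\operatorname{span}\mathcal S$, and $P\in\mathcal A$. Pick $z$ with $Pz\ne0$. By irreducibility $\mathcal APz=\mathbb R^{n_f}$, so $QPz=z$ for some $Q\in\mathcal A$. But all powers of $QP$ have trace zero, so $QP$ is nilpotent. This contradiction proves the irreducible case.

In general, bring the pair to block triangular form with irreducible diagonal blocks. The preceding argument bounds each diagonal block of $\Phi_v$ by $Ce^{\mathsf E(v)/\kappa}$. Cut an input of energy at most $E$ into at most $E+1$ pieces of energy at most $1$, and expand the product of their transition matrices. Each term has at most $n_f-1$ off-diagonal factors. There are thus at most $C(1+E)^{n_f-1}$ terms, each bounded by $Ce^{E/\kappa}$.

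(ii) Let $\mathcal Z$ be the set of vectors $z$ such that $\sup_{\mathsf E(v)\le E}|\Phi_vz|=O(e^{\mu E})$ for every $\mu>0$. It is an invariant subspace, and it is proper because $\kappa<\infty$. Let $\Pi$ be the orthogonal projection onto $\mathcal Z^\perp$, so that $\Pi\Phi_v=\Pi\Phi_v\Pi$. Put $\hat m(E)=\sup_{\mathsf E(v)\le E}\|\Pi\Phi_v\|$, which satisfies $1\le\hat m\le m$.

Cut an input of energy at most $k\in\mathbb N$ into $k$ pieces of energy at most $1$, and let $z_j$ be the state after $j$ pieces. Variation of constants for the component in $\mathcal Z$ gives, for every $\mu>0$,
$$|z_k|\le C_\mu\Big(e^{\mu k}|z_0|+\sum_{j=0}^ke^{\mu(k-j)}|\Pi z_j|\Big). \tag{A.2}$$
In particular, $\sup_v|\Pi\Phi_vz|<\infty$ implies $z\in\mathcal Z$. Every unit vector $z\in\mathcal Z^\perp$ therefore admits an input with $|\Pi\Phi_vz|>2$.

By compactness, finitely many such inputs suffice. If the integer $k_0$ bounds their energies, then $\hat m(E+k_0)\ge2\hat m(E)$. Taking $\mu<(\log2)/k_0$ in (A.2) now gives $m(k)\le C\hat m(k)$. This proves (ii) for integer arguments. The general case follows from monotonicity and $m(E+1)\le m(1)m(E)$. ∎

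Set $M=m$ if $\kappa<\infty$, and $M(E)=(1+E)^{n_f+1}$ if $\kappa=\infty$. In both cases $M(E+1)\le CM(E)$, and Lemma A.1 gives
$$\sum_{0\le i\le j\le E}m(i)\le CM(E),\qquad M(E)\le C\Big(1+\frac EHM(H)\Big)\quad\text{for }E\le H,\ H\ge1. \tag{A.3}$$
For the second inequality with $\kappa<\infty$ and $E\ge1$, use $H/E\le1+(H-E)$.

**Lemma A.2.** *Let $\dot\eta=(A_{22}+vN_{22})\eta+g$ on $[0,S]$. Suppose that $|v|\le\omega$ and $|g|\le R\omega$, where $R$ is a constant and $\frac12\int_0^S\omega^2\le E$. Then*
$$\sup_{[0,S]}|\eta|+\int_0^S\omega|\eta|\le C\big(|\eta(0)|+R\big)M(E).$$

*Proof.* On any interval starting at $s_0$ on which $\frac12\int\omega^2\le1$, (2.3) gives
$$|\eta(s)|\le Ce^{-c(s-s_0)}|\eta(s_0)|+CR\int_{s_0}^se^{-c(s-r)}\omega(r)\,dr. \tag{A.4}$$
By Young's inequality, the $L^\infty$ and $L^2$ norms of $\eta$ on that interval are at most $C(|\eta(s_0)|+R)$. The same bound then holds for $\int\omega|\eta|$ over the interval.

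Divide $[0,S]$ into such intervals, with left endpoints $s_j$, $0\le j\le E$. We have
$$\eta(s_j)=\Phi_v(s_j,0)\eta(0)+\sum_{i=1}^j\Phi_v(s_j,s_i)\int_{s_{i-1}}^{s_i}\Phi_v(s_i,r)g(r)\,dr,$$
and each integral is bounded by $CR$. Hence $|\eta(s_j)|\le C(|\eta(0)|+R)\sum_{i\le j}m(i)$. Sum over $j$ and use (A.3). ∎

### A.2 Estimates for the reduced problem

To avoid the corner of the terminal set, we switch off the cost shortly before $T$. For $0<\rho<1$, let $\chi$ be smooth and nonincreasing, with $\chi=1$ for $t\le T-2\rho$, $\chi=0$ for $t\ge T-\rho$, and $|\chi^{(k)}|\le C_k\rho^{-k}$. Put
$$\ell=1+\sqrt\lambda,\qquad f=\lambda\chi q,\qquad\mathcal Hw=\partial_tw+\bar{\mathcal L}w-\tfrac12\nabla w\cdot\Gamma\nabla w+f .$$

**Lemma A.3.** *Under Condition U, the problem $\mathcal HU=0$, $U|_{\partial^+}=0$, has a solution $U\in C^\infty([0,T]\times\bar D)$ with*
$$0\le V_\lambda-U\le C\lambda\rho,\qquad|\nabla U|\le C\ell .$$
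*Its derivatives of order at most three are bounded by $C(\ell/\rho)^{p_0}$ for a fixed $p_0$. Moreover, $c\sqrt\lambda-C\le V_\lambda\le C\ell$ on $\mathcal K$.*

*Proof.* The equation is semilinear and uniformly parabolic, with smooth coefficients, no dependence on $U$ itself, and quadratic growth in the gradient. The data are compatible to all orders. Such a Dirichlet problem has a classical solution [12, Ch. V, Thm. 6.1], which is smooth by Schauder theory. By the usual verification argument, $U$ is the reduced value for the running cost $f$. This gives $U\ge0$ and the bound on $V_\lambda-U$.

*Gradient bound.* The function $\partial_tU$ solves a linear equation with zero data and source $\lambda\chi'q$. Since $\int|\chi'|\le1$, the maximum principle gives $|\partial_tU|\le C\lambda$.

Let $B(z,r)$ be an exterior ball of fixed radius at a point of $\partial D$. As $\Gamma\ge cI$, the function $k\ell(|x-z|-r)$ is a supersolution for a large constant $k$. Hence $|\nabla U|\le C\ell$ on $\partial^+$.

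In the interior we use Bernstein's method. With $p=\nabla U$, differentiating the equation gives
$$(\partial_t+\bar{\mathcal L}-\Gamma p\cdot\nabla)\tfrac12|p|^2\ge c|\nabla^2U|^2-C(|p|^2+|p|^3+\ell^2|p|).$$
At a maximum of $|p|$ outside $\partial^+$, the left side is nonpositive. The equation itself gives $c|p|^2\le C(|\nabla^2U|+|p|+\ell^2)$. At such a maximum, therefore, $|p|^4\le C(|p|^2+|p|^3+\ell^2|p|+\ell^4)$, and so $|p|\le C\ell$.

*Higher derivatives.* We now know that $|(\partial_t+\bar{\mathcal L})U|\le C\ell^2$. The linear parabolic Sobolev estimates bound a Hölder norm of $\nabla U$ by $C\ell^2$. Finitely many applications of the linear Schauder estimates [12, Ch. IV] give the polynomial bound.

*Size of $V_\lambda$.* Letting $\rho\to0$ gives $V_\lambda\le C\ell$. For the lower bound, choose $\mu$ with $\mu(T-t)\ge2$ on $\mathcal K$. Choose a smooth function $\psi\le2$ with $\psi\le0$ on $\partial D$ and $\psi\ge1$ on the projection of $\mathcal K$. We can arrange that, near the origin, $\psi$ is a constant plus so large a multiple of $|x|^2$ that $\bar{\mathcal L}\psi>\mu$ there.

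For $w(s,x)=\delta\sqrt\lambda\,(\psi(x)-\mu(s-t))$, the left side of (3.2) equals
$$\delta\sqrt\lambda\,(\bar{\mathcal L}\psi-\mu)+\lambda\big(q-\tfrac12\delta^2\nabla\psi\cdot\Gamma\nabla\psi\big).$$
Since $|\nabla\psi|\le C|x|$, the last bracket is at least $q/2$ for small fixed $\delta$. The whole expression is then nonnegative for large $\lambda$. Also $w\le0$ on $\partial^+\cap\{s\ge t\}$. Itô's formula and completion of the square give $V_\lambda(t,x)\ge w(t,x)\ge\delta\sqrt\lambda$. ∎

### A.3 Homogenisation below the threshold

Fix $\theta>0$ with $\Gamma\ge\theta a$ on $\bar D$, and define the smoothed minimum
$$F_H(z)=-\theta^{-1}\log\big(e^{-\theta z}+e^{-\theta H}\big).$$
It satisfies
$$0\le\min\{z,H\}-F_H(z)\le\theta^{-1}e^{-\theta|z-H|}. \tag{A.5}$$

**Lemma A.4.** *Let Condition U hold. There are $c_0>0$ and $0<\gamma\le1/(4n_f+4)$ such that the following holds on $\mathcal K$ for $\lambda\le\epsilon^{-\gamma}$.*

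*(i) Every control with $|u|\le\epsilon^{-1/8}$ has $J^\epsilon_\lambda(u)\ge V_\lambda-C\epsilon^\gamma$, and one such control has $J^\epsilon_\lambda(u)\le V_\lambda+C\epsilon^\gamma$.*

*(ii) If $1\le H\le\epsilon^{-1/4}$ and*
$$\sqrt{\epsilon L}\,M(H)\,(1+\ell/H)\le c_0, \tag{A.6}$$
*then $V^\epsilon_\lambda\ge F_H(V_\lambda)-C\epsilon^\gamma$.*

*Proof.* We take $c_0\le1$. In part (i) we put $H=1$, for which (A.6) holds when $\epsilon$ is small.

**Step 1: test functions.** Set $\rho=\epsilon^{2\gamma}$, so that $|U-V_\lambda|\le C\epsilon^\gamma$. Extend $U$ in $x$ to $\mathbb R^{n_s}$ by Stein's linear extension operator, which is bounded on every $W^{k,\infty}$ [16, Ch. VI]. Let $w=U$ in part (i) and $w=F_H(U)$ in part (ii).

Since $0<F_H'<1$ and $F_H''=-\theta F_H'(1-F_H')$, we have on $[0,T]\times\bar D$
$$\mathcal HF_H(U)=(1-F_H')f+\tfrac12F_H'(1-F_H')\,\nabla U\cdot(\Gamma-\theta a)\nabla U\ge0 .$$
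In both parts, then, $\mathcal Hw\ge0$ on $[0,T]\times\bar D$, $w\le0$ on $\partial^+$, and $|\nabla w|\le C\ell$. We fix $\gamma\le\min\{1/100,1/(4n_f+4)\}$ so small that all derivatives of $w$ of orders one to three are bounded by $\Lambda=\epsilon^{-1/8}$.

**Step 2: splitting the fast process.** Fix a control and write $Y=\xi+\eta$, where
$$d\xi=\epsilon^{-1}A_{22}\xi\,ds+\epsilon^{-1/2}C_2\,dW,\qquad\xi_t=y.$$
Let $R=R_0\sqrt L$, and let $\zeta$ be the first time at which $|\xi|\ge R$. By (A.1) we can fix $R_0$ so that $P(\zeta\le T)\le\epsilon^2$. With $h=\epsilon^{1/4}$, define
$$\sigma=\inf\Big\{s\ge t:\tfrac12\int_{(s-h)\vee t}^su^2\ge H\Big\},\qquad\tau'=\tau\wedge\sigma\wedge\zeta,\qquad\mathcal E_s=\tfrac12\int_t^su^2\,1_{\{|u|>\epsilon^{-1/8}\}}.$$
We claim that, pathwise for $s\le\tau'$, we have $\sqrt\epsilon\,|\eta_s|\le C$ and
$$I_s:=\sqrt\epsilon\,|\eta_s|+\int_t^s(1+|u|)|\eta|\le C\epsilon^{1/4}R+C\sqrt\epsilon\,R\,\frac{M(H)}H\,\mathcal E_s. \tag{A.7}$$

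In fast time, $\eta$ starts at zero and solves the equation of Lemma A.2 with
$$g=\sqrt\epsilon A_{21}X+(N_{21}X+N_{22}\xi+B_2)v. \tag{A.8}$$
Thus $|g|\le CR\omega$ for $\omega=\sqrt\epsilon+|v|$. The integral in $I_s$ equals $\sqrt\epsilon\int\omega|\eta|\,ds'$. On a subinterval of $[t,\tau']$ of length at most $h$, the increment $\Delta\mathcal E$ of $\mathcal E$ is at most $H$, and
$$\tfrac12\int\omega^2ds'=\tfrac12\int(1+|u|)^2ds\le\tfrac h2+\sqrt{2hH}+\tfrac12+\Delta\mathcal E\le\Delta\mathcal E+3 .$$

We construct times $t=r_0<r_1<\cdots$ with $h/2\le r_{j+1}-r_j\le h$ and $|\eta_{r_j}|\le k_1R$, for a fixed constant $k_1$. Suppose that $r_j$ has been found and $s-r_j>h$. By Lemma A.2 and (A.6), $|\eta|\le C(k_1+1)\epsilon^{-1/2}$ on $[r_j,r_j+h]$.

Divide $[r_j+h/2,r_j+h]$ into $\lceil H+3\rceil$ equal parts. Each has fast length at least $c\epsilon^{-1/2}$, and on one of them $\frac12\int\omega^2\le1$. Let $r_{j+1}$ be the right endpoint of that part. By (A.4),
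$$|\eta_{r_{j+1}}|\le C(k_1+1)\epsilon^{-1/2}e^{-c\epsilon^{-1/2}}+C'R\le k_1R,$$
if $k_1=C'+1$ and $\epsilon$ is small.

We stop when $s-r_j\le h$. This partitions $[t,s]$ into at most $2T/h+1$ intervals. Applying Lemma A.2 on each gives $|\eta|\le CRM(H)$ and $I_s\le C\sqrt\epsilon R\sum_jM(\Delta_j\mathcal E)$. The claim follows from (A.6) and (A.3).

**Step 3: Itô's formula.** The operator $\mathcal L_0$ is invertible on the space of $\pi$-centred polynomials of degree at most two, because $A_{22}$ is Hurwitz. Let $\phi(s,x,\cdot)$ be the solution in this space of
$$\mathcal L_0\phi=\tfrac12\big(\nabla w\cdot b(x,y)\big)^2-\tfrac12\nabla w\cdot\Gamma\nabla w .$$
Its coefficients are quadratic in $\nabla w$ and affine in $x$. Put
$$\Psi_s=w(s,\hat X_s)+\epsilon\,\phi(s,\hat X_s,\xi_s),\qquad u_s^*=-\nabla w(s,X_s)\cdot b(X_s,\xi_s).$$
Up to $\tau'$, the process $\hat X$ is bounded by Step 2, and
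$$|\hat X-X|\le C\sqrt\epsilon\,(R+|\eta|),\qquad|u^*|\le C\ell R\le\tfrac14\epsilon^{-1/8}.$$
Itô's formula, (3.1) and completion of the square give
$$d\Psi_s+\big(f(s,X_s)+\tfrac12u_s^2\big)ds=\big(\mathcal Hw(s,X_s)+\tfrac12(u_s-u_s^*)^2+\Delta_s\big)ds+dZ_s .$$
Here $Z$ is a martingale, which we start at $0$ and stop at $\tau'$, with $d\langle Z\rangle\le C\ell^2ds$.

The remainder $\Delta$ has three parts:

- the term $u\,\nabla w\cdot\tilde N\eta$;
- the errors from replacing $\hat X$ by $X$ in the derivatives of $w$ and in $\mathcal L_0\phi$;
- the remaining derivatives of $\phi$, each of which carries a factor $\sqrt\epsilon$ or $\epsilon$.

Consequently
$$|\Delta|\le C\ell|u||\eta|+C\sqrt\epsilon\,\Lambda^2R^3(1+|u|)(1+|\eta|)\le(1+|u|)\big(C\ell|\eta|+\epsilon^{1/5}\big).$$
Similarly, $|\Psi_s-w(s,X_s)|\le C\ell\sqrt\epsilon\,|\eta_s|+\epsilon^{1/5}$.

By (A.6) and (A.7), $\ell I_s\le\epsilon^{1/5}+Cc_0\mathcal E_s$. Also $\epsilon^{1/5}\int_t^s|u|\le T\epsilon^{3/40}+2\epsilon^{1/5}\mathcal E_s$. If $c_0$ is fixed small enough, we obtain for all $s\le\tau'$
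$$\begin{gathered}
\int_t^s\big(f+\tfrac12u^2\big)+w(s,X_s)=w(t,x)+Z_s+\int_t^s\big(\mathcal Hw+\tfrac12(u-u^*)^2\big)+\mathcal R_s,\\
|\mathcal R_s|\le C\epsilon^{1/16}+\tfrac12\mathcal E_s.
\end{gathered}\tag{A.9}$$

**Step 4: proof of (i).** If $|u|\le\epsilon^{-1/8}$, then $\mathcal E=0$ and $\sigma=\infty$. Take expectations in (A.9) at $s=\tau\wedge\zeta$, with $w=U$. The event $\{\zeta<\tau\}$ contributes $O(\ell^2\epsilon^2)$ to the boundary term and to the remaining state cost. Replacing $f$ by $\lambda q$ changes the cost by $O(\epsilon^\gamma)$. This gives the lower bound.

For the upper bound, use the feedback $u=u^*$ until $\tau\wedge\zeta$ and $u=0$ afterwards. It is smooth in the state and bounded up to that time, hence admissible, and the square in (A.9) vanishes.

**Step 5: proof of (ii).** Where $|u|>\epsilon^{-1/8}$, we have $|u-u^*|\ge\frac34|u|$. Thus $\frac12\int_t^s(u-u^*)^2\ge\frac9{16}\mathcal E_s$, and (A.9) yields
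$$\int_t^s\big(f+\tfrac12u^2\big)+w(s,X_s)\ge w(t,x)+Z_s-C\epsilon^{1/16}\qquad\text{for all }s\le\tau'. \tag{A.10}$$
Let $\Omega_0$ be the event that $\zeta>T$ and that $Z$ oscillates by at most $\epsilon^{1/16}$ on every interval of length $h$. By the exponential martingale inequality,
$$P(\Omega_0^c)\le\epsilon^2+Ch^{-1}\exp\big(-c\epsilon^{-1/8}\ell^{-2}\big)\le2\epsilon^2 .$$
On $\Omega_0$ there are two cases.

- If $\tau\le\sigma$, apply (A.10) at $s=\tau$, where $w\le0$.
- If $\sigma<\tau$, apply it at $s=(\sigma-h)\vee t$. This need not be a stopping time, but (A.10) holds pathwise. The control cost on $[s,\sigma]$ equals $H\ge w(s,X_s)$, and $Z_s\ge Z_\sigma-\epsilon^{1/16}$.

In both cases,
$$\int_t^\tau\big(\lambda q+\tfrac12u^2\big)\ge w(t,x)+Z_{\tau'}-C\epsilon^{1/16}.$$
Outside $\Omega_0$ the cost is nonnegative. Since $\mathbb EZ_{\tau'}=0$, $\mathbb EZ_{\tau'}^2\le C\ell^2$ and $|w(t,x)|\le C\ell$, the Cauchy–Schwarz inequality gives $J^\epsilon_\lambda(u)\ge w(t,x)-C\epsilon^{1/16}$. Finally, $w\ge F_H(V_\lambda)-C\epsilon^\gamma$ because $F_H$ is $1$-Lipschitz. ∎

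### A.4 Exit by amplification

**Lemma A.5.** *Let Assumptions 1 and 4 of Condition U hold, and let $\kappa<\infty$. Then $V^\epsilon_\lambda\le K_\epsilon+C$ on $[0,T]\times D\times\mathbb R^{n_f}$ for all $\lambda\le\epsilon^{-\alpha}$.*

*Proof.* We work in fast time, with rescaled Brownian motion $\tilde W$. The state cost per unit time is at most $C\epsilon^{1-\alpha}$, and
$$dX=\sqrt\epsilon\,(A_{12}+vN_{12})Y\,ds'+\big(\epsilon A_{11}X+\sqrt\epsilon\,(N_{11}X+B_1)v\big)ds'+\sqrt\epsilon\,C_1\,d\tilde W. \tag{A.11}$$

**Step 1: choice of a pulse.** For an input $v$ of duration $S$, put
$$P_v=\int_0^S(A_{12}+v(r)N_{12})\Phi_v(r,0)\,dr .$$
If $vv'$ denotes $v$ followed by $v'$, then $P_{vv'}=P_v+P_{v'}\Phi_v$. Hence $\bigcap_v\ker P_v$ is invariant under all $\Phi_v$. Short constant inputs show that it lies in $\ker A_{12}\cap\ker N_{12}$, so it is zero by Assumption 4. There are therefore finitely many inputs $v_i$ with $\max_i|P_{v_i}z|\ge c|z|$ for all $z$.

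Let $E=K_\epsilon+k$, where the constant $k$ will be fixed below. Choose $v^0$ with energy at most $E$ and $\|\Phi_{v^0}\|\ge m(E)/2$. By (2.3), its duration is at most $C(1+E)$. By the concatenation formula, one of the inputs $v^0$, $v^0v_i$, which we call $v$, satisfies
$$\mathsf E(v)\le E+C,\qquad S\le C(1+E)=O(L),\qquad\|P_v\|\ge c\,m(E).$$
Let $z$ be a unit right singular vector of $P_v$ for its largest singular value. Then $|P_vy|\ge c\,m(E)|z\cdot y|$ for all $y$.

**Step 2: waiting.** Apply no control until the first integer time at which $|z\cdot Y|\ge\delta\sqrt L$. As long as $X\in D$,
$$z\cdot Y_{j+1}=z\cdot e^{A_{22}}Y_j+\mathsf g_j+O(\sqrt\epsilon).$$
Here $\mathsf g_j$ is a centred Gaussian variable independent of the past, with variance at least $c$ by controllability.

Whatever the value of $Y_j$, the conditional probability of success or termination in the next step is thus at least $P(\mathsf g_j\ge\delta\sqrt L+1)\ge c\epsilon^{C\delta^2}$. Fix $\delta>0$ with $C\delta^2\le1-\alpha$. The expected cost of waiting is then bounded, uniformly in the initial state.

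**Step 3: effect of the pulse.** Restart the clock and apply $v$. Write $Y_r=\Phi_v(r,0)Y_0+\xi_r+\eta_r$, where $\xi$ is the free fast process started at zero. Then $\eta_0=0$, and $\eta$ has the forcing (A.8). For fixed $\delta'>0$, consider the event
$$\sup_{[0,S]}|\xi|\le\delta'\sqrt L,\qquad|\tilde W_S|\le\epsilon^{-1/4}.$$
By (A.1), its conditional probability is at least $1-\epsilon^\beta$ for some $\beta>0$.

Suppose that this event occurs and that $X$ stays in $D$ during the pulse. Then $|g|\le C\delta'\sqrt L\,\omega$, where $\omega=\sqrt\epsilon+|v|$ satisfies $\frac12\int\omega^2\le E+C$. Integrating the equation for $\eta$ gives
$$\int_0^S(A_{12}+vN_{12})\eta=G\eta_S-G\int_0^Sg+\int_0^Sv\tilde N\eta .$$
By Lemma A.2, this is bounded by $C\delta'\sqrt L\,m(E)+O(L^{3/2})$. The term containing $\xi$ and the last two terms of (A.11) contribute $o(1)$ to $X_S-X_0$. Hence
$$|X_S-X_0|\ge(c\delta-C\delta')\sqrt{\epsilon L}\,m(E)-o(1),$$
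where $c$ and $C$ do not depend on $\delta'$ or $k$.

Fix $\delta'$ with $C\delta'\le c\delta/2$. By (2.5) and Lemma A.1(ii), $\sqrt{\epsilon L}\,m(E)\ge ce^{c(k-1)}$. We can therefore fix $k$ so that the displacement exceeds the diameter of $D$, which is a contradiction. So the pulse forces an exit with conditional probability at least $1-\epsilon^\beta$.

**Step 4: repetition.** Repeat Steps 2 and 3 until $\tau$. The estimates are uniform in the state at the start of a round, so the expected number of rounds is at most $(1-\epsilon^\beta)^{-1}$. Each round has conditional expected cost at most $K_\epsilon+C$. Since $\epsilon^\beta K_\epsilon\to0$, the lemma follows. ∎

### A.5 Approximation of the value function

Part (c) of Theorem 3.1 follows from (2.5) and Lemma A.1(i).

For part (a), take $H=\epsilon^{-1/(4n_f+4)}$. Then $M(H)\le C\epsilon^{-1/4}$, so (A.6) holds. Also $V_\lambda\le C\ell\le C\sqrt H\le H/2$. Lemma A.4 and (A.5) give the assertion.

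For part (b), Lemma A.3 and $K_\epsilon\asymp L$ provide a constant $k_*$ such that $V_{\lambda_*}>K_\epsilon$ on $\mathcal K$, where $\lambda_*=k_*L^2$.

First let $\lambda\le\lambda_*$, and put $H=K_\epsilon-k$ for a constant $k\ge1$. For small $\epsilon$ we have $H\ge K_\epsilon/2$, so $\ell/H$ is bounded independently of $k$. By (2.5) and Lemma A.1(ii),
$$\sqrt{\epsilon L}\,m(H)\le Ce^{-ck}.$$
Thus (A.6) holds if $k$ is fixed large enough. Lemma A.4 then gives
$$F_H(V_\lambda)-C\epsilon^\gamma\le V^\epsilon_\lambda\le V_\lambda+C\epsilon^\gamma .$$
Together with (A.5) and Lemma A.5, this yields (3.3) and (3.4) for $\lambda\le\lambda_*$.

Now let $\lambda_*<\lambda\le\epsilon^{-\alpha}$. Both value functions are nondecreasing in $\lambda$. Hence $V_\lambda>K_\epsilon$ on $\mathcal K$, so only (3.3) has to be checked, and
$$K_\epsilon-C\le V^\epsilon_{\lambda_*}\le V^\epsilon_\lambda\le K_\epsilon+C .$$
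The proof of Theorem 3.1 is complete. ∎
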